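# Maximum Likelihood Estimation of Metrics on Lie Groups: Thresholds and Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a left-invariant metric on a connected unimodular matrix Lie group can be estimated by maximizing the likelihood of Brownian endpoints. The likelihood of a large sample is bounded exactly when the group has polynomial growth and its abelianization is a vector group or a circle. The number of observations needed is then the minimal number of generators of the Lie algebra, so two suffice on every compact semisimple group. Among these groups, the estimator is consistent exactly on the perfect and the solvable ones. In particular, it is consistent on $\mathrm{SO}(3)$ and $\mathrm{SE}(3)$, inconsistent on $\mathrm{SO}(3)\times\mathbb R^3$, and undefined on $\mathrm{GL}^+(3)$ and the two-torus. The main tool is a Gaussian heat kernel bound that is uniform over all left-invariant metrics.

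## 1 Introduction

Bridge sampling makes the likelihood of a left-invariant metric computable. Jensen, Joshi and Sommer [1] maximize it numerically on $\mathrm{SO}(3)$, and [2] extends the method to homogeneous spaces. We ask whether this likelihood has a maximum, and whether the maximum finds the true metric. Theorem 1 settles boundedness and consistency for every connected unimodular matrix group.

The least sample size that almost surely gives a bounded likelihood is known as the maximum likelihood threshold. It is well studied for Euclidean Gaussian models [3,4], but we know of no earlier result for Brownian motion on a non-abelian group. Unbounded likelihoods are familiar from Gaussian mixtures [5]. Here they occur for a single Gaussian.

The metric can collapse in some directions while it blows up in others, so heat kernel estimates for a fixed metric [6] do not suffice. The closest work we know is that of Eldredge, Gordina and Saloff-Coste [7]. They prove volume doubling uniformly over all left-invariant metrics on $\mathrm{SU}(2)$ and conjecture it for compact groups. Our Theorem 2 gives less than doubling, but it holds on every group with a finite threshold. Its proof uses a trace identity from Procesi's theory of matrix invariants [8] and a quantitative form of Goto's proof of Yamabe's theorem [9].

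Section 2 collects the facts we use. Section 3 states and proves the results. Section 4 applies them to $\mathrm{SO}(3)$ and other groups used in statistics.

## 2 Notation and Background

**Lie Groups.** Let $G$ be a connected unimodular Lie group of dimension $d\ge1$ with a faithful matrix representation. We fix a Haar measure $\mathrm{Vol}$, and a Euclidean norm $|\cdot|$ on each finite-dimensional space that occurs. We write $\mathbb T=\mathbb R/\mathbb Z$, and $\operatorname{hull}S$ for the convex hull of $S\cup-S$. The commutator subgroup is $G'$, with Lie algebra $\mathfrak g'$, and $G$ is *perfect* if $G'=G$. The least number of generators of the Lie algebra $\mathfrak g$ is $m(\mathfrak g)$.

Let $\mathfrak r$ be the radical of $\mathfrak g$. The ideal $\mathfrak n=[\mathfrak g,\mathfrak r]=\mathfrak g'\cap\mathfrak r$ is the smallest one with reductive quotient. In an irreducible representation, $\mathfrak n$ acts by zero and $\mathfrak r$ acts by semisimple operators commuting with $\mathfrak g$ [10, §§5–6]. Thus $N=\exp\mathfrak n$ is a closed group of unipotent matrices. Let $\pi:G\to G/N$ be the projection.

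By [11,12], the following are equivalent: $G$ has polynomial volume growth; every $\operatorname{ad}X$ has imaginary spectrum; every $\operatorname{Ad}g$ has spectrum on the unit circle. Otherwise the growth is exponential. In the polynomial case
$$\mathfrak g/\mathfrak n=\mathfrak a\oplus\mathfrak k_1\oplus\dots\oplus\mathfrak k_l,$$
with $\mathfrak a\cong\mathfrak g/\mathfrak g'$ abelian and each $\mathfrak k_j$ compact simple. Then $G'/N$ is compact and $G'$ is closed. We write $\bar Y$ for the $\mathfrak a$-component of $Y\in\mathfrak g$. The *displacement* of a path is the $\mathfrak a$-component of the integral of its left-trivialized velocity.

Let $\mathcal U$ be the preimage under $\pi$ of the exponential of a small ball. The eigenvalues of $y$ and $\operatorname{Ad}y$ depend only on $\pi(y)$, so for $y\in\mathcal U$ they lie in $|z-1|<1/2$. By analytic continuation from $e$, the principal logarithm satisfies
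$$\log y\in\mathfrak g,\qquad \operatorname{ad}\log y=\log\operatorname{Ad}y,\qquad d\pi(\log y)=\log\pi(y)$$
on the connected set $\mathcal U$. Likewise $\log\exp Z=Z$ when $d\pi(Z)$ lies in the small ball.

Let $\mathcal J$ be the span of the operators $\operatorname{Ad}g-1$. It is the associative algebra generated by $\operatorname{ad}\mathfrak g$, with no unit adjoined. We abbreviate Baker–Campbell–Hausdorff to BCH.

**Brownian Motion.** An inner product $A$ on $\mathfrak g$ defines a left-invariant metric. We write $|\cdot|_A$ for its norm, $\ell_A(x)$ for the distance from $e$ to $x$, and $B_A(\rho)$ or $B(\rho)$ for the closed ball around $e$. By unimodularity, $\Delta_A=\sum V_i^2$ for an orthonormal basis $(V_i)$.

Let $p_A(t,\cdot)$ be the density, with respect to the fixed measure $\mathrm{Vol}$, of the $\frac12\Delta_A$-diffusion started at $e$. It is positive and jointly continuous, and $p_A(2t,e)=\|p_A(t,\cdot)\|_2^2$. Since $p_A(t,\cdot)=p_{A/t}(1,\cdot)$, we take the observation time to be one and put $p_A=p_A(1,\cdot)$. The likelihood is
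$$L_n(A)=\prod_{i=1}^np_A(x_i).$$

**Heat Kernel Estimates.** Call $A$ *$\kappa$-bounded* if $|[Y,Y']|_A\le\kappa|Y|_A|Y'|_A$. Its curvature is then bounded in terms of $\kappa$ and $d$. The comparison theorems of Cheeger–Yau [13] and Bishop, and the Harnack inequality of Li–Yau [14], give
$$p_A(x)\ge c\sqrt{\det A}\,e^{-C\ell_A(x)^2},\qquad \mathrm{Vol}\,B_A(2)\le C/\sqrt{\det A},\tag{1}$$
$$p_A(t+s,yx)\ge e^{-C(s+\ell_A(y)^2/s)}p_A(t,x)\qquad(t\ge1,\ s>0),\tag{2}$$
uniformly over $\kappa$-bounded metrics. Suppose $du=u\sum_kY_k(t)\circ dB^k$ and $u_0=e$, with deterministic $Y_k(t)\in\mathfrak g$. Itô's formula in exponential coordinates gives, with the same uniformity,
$$\mathbb P\big(u_t\notin\exp\{|Z|_A\le\eta\}\big)\le C_\eta\int_0^t\sum_k|Y_k(s)|_A^2\,ds.\tag{3}$$

Finally, suppose that an arbitrary metric satisfies the Nash inequality
$$\|f\|_2^{2+4/\nu}\le K\big(\|\nabla f\|_2^2+\|f\|_2^2\big)\|f\|_1^{4/\nu}.\tag{4}$$
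Then $p_A(t,x)\le C_\nu K^{\nu/2}e^{-\ell_A(x)^2/4}$ for $\frac12\le t\le1$ [15, Theorem 3.25].

## 3 Maximum Likelihood on Lie Groups

Call $G$ *tame* if it has polynomial growth and $G/G'$ is a circle or a vector group $\mathbb R^a$, $a\ge0$.

**Theorem 1.** *Let $x_1,x_2,\dots$ be independent with density $p_{A_0}$, and let $A$ range over all left-invariant metrics.*

1. *If $G$ is not tame, there is $q<1$ such that $\mathbb P(\sup L_n<\infty)\le q^n$ for all $n$.*
2. *If $G$ is tame, then $\sup L_n<\infty$ almost surely if and only if $n\ge m(\mathfrak g)$.*
3. *If $G$ is tame and either perfect or solvable, then almost surely $L_n$ attains its supremum for all large $n$, and every sequence of maximizers converges to $A_0$.*
4. *If $G$ is tame but neither perfect nor solvable, the following holds for a nonempty open set of true metrics $A_0$. Almost surely, every sequence with $L_n(A_n)\ge\frac12\sup L_n$ leaves every compact set of metrics.*

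*Proof.* Part 1 follows from Lemmas 6 and 7, and part 2 from Lemmas 4 and 5. Parts 3 and 4 are Lemmas 9 and 10. ∎

Call a tuple $(x_i)$ in a tame group *full* if two conditions hold. First, the operators $\operatorname{Ad}x_i-1$ generate the algebra $\mathcal J$. Second, the images of the $x_i$ span $G/G'$ if it is a vector group, and are not all trivial if it is a circle. Fullness is an open condition.

**Theorem 2.** *Let $G$ be tame and $(x_i)$ full. There are $c,C,\nu>0$ such that, for every metric $A$ and every $r\ge1$ with all $x_i\in B_A(r)$,*
$$\mathrm{Vol}\,B_A(\rho)\ge c(\rho/r)^\nu\quad(0<\rho\le r),\qquad p_A(t,y)\le Cr^\nu e^{-\ell_A(y)^2/4}\quad(\tfrac12\le t\le1).$$
*The constants are locally uniform in the tuple.*

We prove Theorem 2 after three lemmas. Constants never depend on $A$, and they may change from line to line, as may the exponent $\nu$.

### Balls in Groups of Polynomial Growth

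Put $\mathcal B_\rho=\operatorname{hull}\{\operatorname{Ad}g-1:g\in B(\rho)\}\subset\mathcal J$.

**Lemma 1.** *If $G$ has polynomial growth, then $\mathcal B_{2\rho}\subset C\mathcal B_\rho$ for all $A$ and $\rho$, with $C$ depending only on $d$.*

*Proof.* Let $k=d+1$ and $D=2^k-1$. The Nagata–Higman theorem [16] says that if all $k$-th powers vanish in an associative algebra of characteristic zero, then all products of $D$ elements vanish. Taking multilinear parts in the free algebra, we find that $y_1\cdots y_D$ is a fixed linear combination of expressions
$$u\Big(\sum_{\sigma\in S_k}w_{\sigma(1)}\cdots w_{\sigma(k)}\Big)u'.$$
Here the words $u,w_1,\dots,w_k,u'$ together use each letter once, and no $w_i$ is empty.

For $k\times k$ matrices, the polarized Cayley–Hamilton identity rewrites the inner sum as a combination of products that omit at least one $w_i$ and repeat none. The coefficients are fixed polynomials in traces of words.

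Substitute the matrices $\operatorname{Ad}(y_i)\oplus1$ with $y_i\in G$. All traces have modulus at most $k$, so
$$\operatorname{Ad}(y_1\cdots y_D)=\sum_wc_w\operatorname{Ad}w,\qquad\sum_wc_w=1,\qquad\sum_w|c_w|\le C,$$
where the words $w$ have length at most $D-1$. Since $B(D\rho)=B(\rho)^D$, we obtain $\mathcal B_{D\rho}\subset C\mathcal B_{(D-1)\rho}$. A bounded number of iterations proves the lemma. ∎

It follows that $\mathcal B_\rho$ spans $\mathcal J$ and is the unit ball of a norm $\|\cdot\|_\rho$. The identity $(g-1)(h-1)=(gh-1)-(g-1)-(h-1)$ gives
$$\|ab\|_\rho\le C\|a\|_\rho\|b\|_\rho.\tag{5}$$
In particular, left and right multiplication by $\operatorname{Ad}g$ are uniformly bounded in this norm for $g\in B(C\rho)$.

**Lemma 2.** *There are $\varepsilon_0,C>0$, depending only on $d$, with the following property. Let $S\subset\mathfrak g$ be compact and path-connected, with $0\in S$ and $\exp S\subset B(\rho)$. If $E=\operatorname{hull}S$ satisfies $[E,E]\subset\varepsilon_0E$, then $\exp E\subset B(C\rho)$.*

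*Proof.* Choose a basis $w_1,\dots,w_k\in S$ of the span of $S$ with maximal absolute determinant, and use it as coordinates. By Cramer's rule, $E\subset P=[-1,1]^k$. Let $w_i(t)$, $0\le t\le1$, be a path in $S$ from $0$ to $w_i$. For $t\in(k+3)P$, put
$$\Phi(t)=\prod_{i=1}^k\exp(\lfloor t_i\rfloor w_i)\exp w_i(t_i-\lfloor t_i\rfloor)\in B(C\rho).$$

If $\varepsilon_0$ is small, the BCH series gives $\Phi=\exp\phi$, where $\phi$ is continuous and its bracket terms sum to an element of $E$. Hence $\phi(t)-t\in(k+2)P$. For $y\in P$, the map $t\mapsto y+t-\phi(t)$ therefore sends $(k+3)P$ into itself. At a Brouwer fixed point, $\phi(t)=y$. ∎

Now let $G$ be tame, and let a full tuple lie in $B(1)$. Finitely many fixed products of the $\operatorname{Ad}x_i-1$ span $\mathcal J$. So (5) and Lemma 1 give
$$\|a\|_\rho\le C\rho^{-\nu}|a|\qquad(a\in\mathcal J,\ 0<\rho\le1).\tag{6}$$
The projection of the unit ball of $A$ to $\mathfrak a$ is symmetric and convex. It contains the displacements of shortest paths to the $x_i$. In both the vector and the circle case, fullness gives
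$$\{\bar Y:|Y|_A\le1\}\supset\{v\in\mathfrak a:|v|\le c\}.\tag{7}$$
These two estimates are locally uniform in the tuple. They are the only way the tuple enters the proof of Theorem 2.

Let $\mathcal A=\mathbb R1+\mathcal J$, and let $\mathcal R\subset\mathcal J$ be its Jacobson radical. Put $\mathfrak n_0=\mathfrak g'$ and $\mathfrak n_i=\mathcal R^i\mathfrak g$ for $i\ge1$. These ideals decrease to zero. We have $\mathfrak n_1=\mathfrak n$, since both are the smallest submodule of $\mathfrak g$ whose quotient is a semisimple module. Also $\operatorname{ad}\mathfrak n\subset\mathcal R$, so $\mathfrak n_i/\mathfrak n_{i+1}$ is abelian for $i\ge1$.

**Lemma 3.** *Under these assumptions, for each $0<\rho\le1$ there is a compact symmetric convex set $E\subset\mathfrak g'$ such that*

*(a) $\exp E\subset B(C\rho)$, $\ \mathcal B_\rho E\subset CE$ and $[E,E]\subset E$;*

*(b) for each $i\ge0$, the image of $E\cap\mathfrak n_i$ in $\mathfrak n_i/\mathfrak n_{i+1}$ contains the ball of radius $c\rho^\nu$.*

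*Proof.* **Step 1: small elements.** Fix a small $\varepsilon>0$ and a compact set $Q\subset G/N$. There is an integer $M$, independent of $A$ and $\rho$, with the following property. Among any $M+1$ elements $y_s\in B(4\rho)\cap\pi^{-1}Q$, two have a quotient $y=y_s^{-1}y_t$ with
$$y\in\mathcal U\cap B(8\rho),\qquad\|\operatorname{ad}\log y\|_\rho\le\varepsilon.\tag{8}$$
Indeed, the operators $\operatorname{Ad}y_s-1$ lie in a ball of fixed radius in a normed space of dimension at most $d^2$. By the pigeonhole principle, two are close in $\|\cdot\|_\rho$ and also have close projections to $Q$. Then (5) and the logarithmic series give (8).

We apply this in two ways. First let $v$ belong to a fixed basis of $\mathfrak a$. By (7), there is $X$ with $|X|_A\le\rho$ and $\bar X=c\rho v$, where $c$ is small. The points $\exp(sX/M)$, $0\le s\le M$, project into a fixed compact subset of $G/N$. They give an element satisfying (8) whose logarithm has $\mathfrak a$-component $tc\rho v$ with $|t|\ge1/M$.

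Next fix $j$. Let $f_j(g)$ be the operator norm of $\operatorname{Ad}g-1$ on $\mathfrak k_j$, for an invariant inner product. The algebra $\mathcal J$ acts non-commutatively on $\mathfrak k_j$. By (6) and bilinearity, some $g,h\in B(\rho)$ therefore satisfy
$$f_j(ghg^{-1}h^{-1})=\big\|(\operatorname{Ad}g\operatorname{Ad}h-\operatorname{Ad}h\operatorname{Ad}g)|_{\mathfrak k_j}\big\|\ge c\rho^\nu.$$
The commutators of pairs in $B(\rho)$ form a connected set that contains $e$ and projects into the compact group $G'/N$. Choose $M+1$ of them whose values of $f_j$ are equally spaced in $[0,c\rho^\nu]$. Since $f_j(y_s^{-1}y_t)\ge|f_j(y_s)-f_j(y_t)|$, we get an element satisfying (8) whose logarithm has $\mathfrak k_j$-component of size at least $c\rho^\nu$.

Let $Z_1,\dots,Z_q$ be all the logarithms so obtained.

**Step 2: the convex set.** Put $E_0=\operatorname{hull}\bigcup_j\mathcal B_\rho Z_j$. For $g\in B(\rho)$, consider the BCH series of $\exp(\operatorname{Ad}(g)Z_j)\exp(-Z_j)$. By (5) and (8), each of its brackets of length $k\ge2$ lies in $(C\varepsilon)^{k-1}\mathcal B_\rho Z_j$. Thus the series converges to an element of
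$$(\operatorname{Ad}g-1)Z_j+C\varepsilon E_0.$$
Its exponential is the given product, by analytic continuation in a scalar multiplying $Z_j$.

Let $S$ be the set of all these sums, and let $E=\operatorname{hull}S$. Then $S$ is compact and path-connected, $0\in S$, and $\exp S\subset B(18\rho)$. For small $\varepsilon$, comparing support functions gives $\frac12E_0\subset E\subset2E_0$.

By (5), $\mathcal B_\rho E\subset CE$, and $\|\operatorname{ad}Y\|_\rho\le C\varepsilon$ for $Y\in E$. Hence $[E,E]\subset C\varepsilon E$. The constants in this step depend only on $d$. We may therefore fix $\varepsilon$ so that Lemma 2 applies, which proves (a).

**Step 3: the layers.** By Burnside's theorem, the image of $\mathcal J$ in $\operatorname{End}(\mathfrak g/\mathfrak n)$ is $\bigoplus_j\operatorname{End}\mathfrak k_j$. The image of $\mathcal A$ also contains the projection onto $\mathfrak a$. By Step 1, each $Y\in\mathfrak g$ with $|Y|\le1$ can therefore be written as
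$$Y\equiv\sum_ja_jZ_j\pmod{\mathfrak n},\qquad a_j\in\mathcal A,\quad|a_j|\le C\rho^{-\nu}.$$
If $Y\in\mathfrak g'$, we can take $a_j\in\mathcal J$. With (6), this proves (b) for $i=0$.

For $i\ge1$, the space $\mathfrak n_i$ is spanned by finitely many fixed vectors $bY$ with $b\in\mathcal R^i$. We have $bY\equiv\sum_jba_jZ_j$ modulo $\mathfrak n_{i+1}$. Since $ba_j\in\mathcal R^i\subset\mathcal J$, this sum lies in $\mathfrak n_i$, and by (6) it lies in $C\rho^{-\nu}E$. ∎

*Proof of Theorem 2.* For the volume bound, rescale $A$ so that $r=1$. Consider the chain of closed normal subgroups
$$G\supset G'\supset\exp\mathfrak n_1\supset\exp\mathfrak n_2\supset\cdots.$$
Let $H\supset H_1$ be consecutive terms. By (7) and Lemma 3, the image of $B(C\rho)\cap H$ in $H/H_1$ has Haar measure at least $c\rho^\nu$. For compact sets $F\subset H$ and $F_1\subset H_1$, integration along cosets gives
$$\mathrm{Vol}_H(FF_1)\ge\mathrm{Vol}_{H/H_1}(FH_1/H_1)\,\mathrm{Vol}_{H_1}(F_1).$$
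Applying this along the chain gives $\mathrm{Vol}\,B(C\rho)\ge c\rho^\nu$ for $\rho\le1$, which is the first assertion.

The second follows by the standard argument from [6]. Integrating along a geodesic and using unimodularity,
$$\|f(\cdot\,y)-f\|_2\le\ell_A(y)\|\nabla f\|_2.\tag{9}$$
Averaging over $y\in B(\rho)$ gives
$$\|f\|_2\le\rho\|\nabla f\|_2+(\mathrm{Vol}\,B(\rho))^{-1/2}\|f\|_1.$$
Take $\rho=\frac12\|f\|_2(\|\nabla f\|_2^2+\|f\|_2^2)^{-1/2}$. The volume bound yields (4) with $K=Cr^2$. ∎

### The Threshold

**Lemma 4.** *If $G$ is tame, the likelihood of a full tuple is bounded. For $n\ge m(\mathfrak g)$, almost every $n$-tuple is full.*

*Proof.* Take $r=\max(1,\ell_A(x_1),\dots,\ell_A(x_n))$. Theorem 2 gives
$$L_n(A)\le C^nr^{n\nu}e^{-(r^2-1)/4},$$
which is bounded in $r$.

The tuples that are not full form an analytic subset of the connected manifold $G^n$. So it suffices to find one full tuple. Let $X_1,\dots,X_n$ generate $\mathfrak g$, and put $x_i=\exp(tX_i)$ for small $t>0$. The $\bar X_i$ span $\mathfrak a$. Each $\operatorname{ad}X_i$ is a power series without constant term in $\operatorname{Ad}x_i-1$, so these operators generate $\mathcal J$. ∎

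**Lemma 5.** *If all $x_i$ lie in a proper connected Lie subgroup $H$, closed or not, then $L_n$ is unbounded. This has positive probability when $n<m(\mathfrak g)$.*

*Proof.* Fix an inner product, and define $A_\varepsilon$ by multiplying it by $\varepsilon^{-2}$ on $\mathfrak h^\perp$. Since $\mathfrak h$ is a subalgebra, the metrics $A_\varepsilon$ with $\varepsilon\le1$ are $\kappa$-bounded for a single $\kappa$. Paths inside $H$ show that $\ell_{A_\varepsilon}(x_i)$ stays bounded. By (1), $p_{A_\varepsilon}(x_i)\ge c/\varepsilon$.

If $n<m(\mathfrak g)$ and $x_i=\exp X_i$, then the $X_i$ generate a proper subalgebra. This covers all samples near $e$. ∎

### Unbounded Likelihoods

The first obstruction is arithmetic. It comes from isometries between different left-invariant metrics, similar to the modifications of Gordon and Wilson [17].

**Lemma 6.** *Let $\zeta:\mathbb T\to G$ and $\chi:G\to\mathbb T$ be nontrivial homomorphisms with $\chi\circ\zeta=0$, and let $A$ be invariant under $\operatorname{Ad}\zeta(\mathbb T)$. For almost every sample,*
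$$\sup L_n\ge\prod_ip_A^*(x_i),\qquad\text{where }p_A^*(x)=\max_{s\in\mathbb T}p_A(x\zeta(s)).\tag{10}$$
*If $G$ has polynomial growth and is not tame, then $L_n$ is almost surely unbounded for every $n$.*

*Proof.* Write $\zeta(s)=\exp(sU)$. For $k\in\mathbb Z$, define
$$\Theta_k(x)=x\zeta(k\chi(x)),\qquad T_kY=Y+k\,d\chi(Y)U.$$
The map $\Theta_k$ fixes $e$ and has inverse $\Theta_{-k}$. Its left-trivialized differential is $T_k\operatorname{Ad}\zeta(-k\chi(x))$, and $\det T_k=1$. So $\Theta_k$ preserves $\mathrm{Vol}$ and is an isometry from $A$ to $A_k=A(T_k^{-1}\cdot,T_k^{-1}\cdot)$. Consequently
$$p_{A_k}(x)=p_A\big(x\zeta(-k\chi(x))\big).$$
For almost every sample, Kronecker's theorem says that the multiples of $(\chi(x_1),\dots,\chi(x_n))$ are dense in $\mathbb T^n$. This proves (10).

For the last assertion, we have $G/G'=\mathbb T\times F$ with $F$ connected, abelian and nontrivial. The fundamental group of a maximal torus of $G$ maps onto $\pi_1(G)$, and hence onto $\pi_1(G/G')$. So the factor $\mathbb T$ lifts to a homomorphism $\zeta:\mathbb T\to G$. Let $\chi$ come from a nontrivial character of $F$, and let $H$ be the preimage of $F$ in $G$.

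Then $H$ is connected and proper, and it meets every coset $x_i\zeta(\mathbb T)$. Construct the metrics $A_\varepsilon$ of Lemma 5 from an $\operatorname{Ad}\zeta(\mathbb T)$-invariant inner product. They remain invariant, and $p^*_{A_\varepsilon}(x_i)\ge c/\varepsilon$. Now apply (10). ∎

The second obstruction is dynamical. A hyperbolic direction can amplify very small noise. This lets the density have a high peak at one observation while staying moderate at the others.

**Lemma 7.** *Suppose that $\operatorname{ad}X$ has an eigenvalue off the imaginary axis, and that the image of $X$ in $\mathfrak g/\mathfrak r$ is semisimple. Then every sample containing $\exp X$ has unbounded likelihood. If $G$ has exponential growth, the set of such points $\exp X$ has nonempty interior.*

*Proof.* Under exponential growth, the first condition defines a nonempty open cone, and the second holds on a dense open cone. This gives the last assertion.

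Write $D=\operatorname{ad}X$ and $a_s=\exp(sX)$. Let $\mathfrak g_\lambda$ be the sum of the generalized eigenspaces of $D$ whose eigenvalues have real part $\lambda$. Put $\sigma=\sum_\lambda|\lambda|\dim\mathfrak g_\lambda>0$. Given a compact set $Q\subset G$, we construct for each large $\Lambda$ a metric $A$ with $|X|_A\le1$ and a time $t$ such that
$$p_A(t,\cdot)\ge e^{-C\Lambda^{3/4}}\ \text{ on }Q,\qquad p_A(t,\cdot)\ge e^{\sigma\Lambda-C\Lambda^{3/4}}\ \text{ on }B_A(2).\tag{11}$$
If $Q$ contains the sample, then $L_n(A/t)\to\infty$ as $\Lambda\to\infty$.

**Step 1: the metric.** Let $D=D_{\rm s}+D_{\rm n}$ be the Jordan decomposition. Both parts are derivations. By our assumption and Section 2, $D_{\rm n}$ acts by zero on each composition factor of the adjoint representation.

Let $\mathfrak f_j$ be spanned by the iterated brackets, of length at least one, of vectors $D_{\rm n}^{j_i}Y_i$ with $\sum j_i\ge j$. Then
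$$\mathfrak f_0=\mathfrak g,\qquad[\mathfrak f_i,\mathfrak f_j]\subset\mathfrak f_{i+j},\qquad D_{\rm n}\mathfrak f_j\subset\mathfrak f_{j+1},\qquad\mathfrak f_d=0.$$
For the last identity, expand using $\operatorname{ad}(D_{\rm n}Y)=[D_{\rm n},\operatorname{ad}Y]$. Each factor $D_{\rm n}$ moves one step down a composition series.

Choose $D_{\rm s}$-invariant complements $\mathfrak e_j$ of $\mathfrak f_{j+1}$ in $\mathfrak f_j$. Take $|\cdot|$ so that the spaces $\mathfrak e_j\cap\mathfrak g_\lambda$ are orthogonal and $D_{\rm s}-\lambda$ is skew on each of them. Define a Euclidean norm by $|Y|_\Lambda=\Lambda^{-j}|Y|$ on $\mathfrak e_j$. It is $\kappa$-bounded uniformly in $\Lambda\ge1$, and $D_{\rm n}$ has norm at most $C/\Lambda$ for it. Hence
$$ce^{\lambda s}|Y|_\Lambda\le|e^{sD}Y|_\Lambda\le Ce^{\lambda s}|Y|_\Lambda\qquad(Y\in\mathfrak g_\lambda,\ |s|\le2\Lambda).\tag{12}$$

Let $e_k\in\mathfrak g_{\lambda_k}$ be a $|\cdot|_\Lambda$-orthonormal basis, and define $A$ by
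$$\Delta_A=X^2+\sum_kY_k^2,\qquad Y_k=\Lambda^{-3/4}e^{-|\lambda_k|\Lambda}e_k.$$
These metrics are uniformly $\kappa$-bounded, because $[\mathfrak g_\lambda,\mathfrak g_\mu]\subset\mathfrak g_{\lambda+\mu}$ and $|\lambda+\mu|\le|\lambda|+|\mu|$. Let $g_t$ be the Brownian motion of $A$. We can write
$$a_sg_t=u_ta_{b_t},\qquad du=u\sum_ke^{b_tD}Y_k\circ dB^k,\qquad u_0=e,\tag{13}$$
where $b$ is a real Brownian motion started at $s$ and independent of the $B^k$.

**Step 2: the bound on $Q$.** Let $\tau=\Lambda^{5/4}$ and $s,s'\in\{0,\pm\Lambda\}$. Consider the absorbing heat kernel of the interval $[-\Lambda-1,\Lambda+1]$ at time $\tau$. Between points at distance at least $1/2$ from the ends, it is at least $\Lambda^{-C}e^{-C\Lambda^2/\tau}$. So the event
$$\sup_{t\le\tau}|b_t|\le\Lambda+1,\qquad|b_\tau-s'|\le1/\Lambda$$
has probability at least $e^{-C\Lambda^{3/4}}$.

On this event, (12) gives $\int_0^\tau\sum_k|e^{b_tD}Y_k|_\Lambda^2\,dt\le C\Lambda^{-1/4}$. Apply (3) conditionally on $b$. For each fixed $\eta>0$ and large $\Lambda$, we obtain
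$$\mathbb P\big(a_sg_\tau a_{-s'}\in\exp\{|Z|_\Lambda\le\eta\}\big)\ge e^{-C\Lambda^{3/4}}.\tag{14}$$

Split $Z\in\mathfrak g$ as $Z_0+Z_++Z_-$ according to the sign of $\lambda$. If $|Z|_\Lambda\le1$, then by (12) the three elements
$$e^{Z_0},\qquad a_{-\Lambda}e^{Z_+}a_\Lambda,\qquad a_\Lambda e^{Z_-}a_{-\Lambda}$$
lie in $B_A(C\Lambda^{3/4})$. Put $\tau'=\tau+\Lambda^{3/4}$. For each of these elements $y$, inequality (2) says that the law of $g_{\tau'}$ dominates $e^{-C\Lambda^{3/4}}$ times the law of $yg_\tau$.

Write $g_{3\tau'}$ as a product of three independent factors $a_sg_{\tau'}a_{-s'}$, with $(s,s')=(0,\Lambda),(\Lambda,-\Lambda),(-\Lambda,0)$. Use (14) and average over $Z$. The law of $g_{3\tau'}$ then dominates $e^{-C\Lambda^{3/4}}$ times the law of
$$e^{Z_0}w_1e^{Z_+}w_2e^{Z_-}w_3.$$
Here $Z$ is uniform on $\{|Z|_\Lambda\le\delta\}$, and the $w_i\in\exp\{|Z|_\Lambda\le\eta\}$ are independent of $Z$.

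Fix $\delta$ small and then $\eta/\delta$ small. Given the $w_i$, the BCH logarithm of this product is $C^1$-close to the identity as a function of $Z$, uniformly in $\Lambda$. Its image contains $\{|Z|_\Lambda\le\delta/2\}$, and so it contains the fixed ball $\{|Z|\le\delta/2\}$. The two Lebesgue measures differ by a power of $\Lambda$. Therefore $p_A(3\tau',\cdot)\ge e^{-C\Lambda^{3/4}}$ on a fixed neighborhood of $e$. Convolving a fixed number $j$ of times proves the first bound in (11), with $t=3j\tau'$.

**Step 3: the peak.** Take $s=0$ in (13), and put $h=\Lambda-\Lambda^{3/4}$. With probability tending to one, $|b|\le\Lambda^{3/4}$ on $[0,t]$. Define $A'$ by
$$\Delta_{A'}=X^2+\sum_k(e^{-|\lambda_k|h}e_k)^2.$$
This metric is also uniformly $\kappa$-bounded. On the event just described, $|e^{bD}Y_k|_{A'}\le C\Lambda^{-3/4}$.

By (3), with probability at least $1/2$ the point $g_{(t-1)/2}$ lies in the union $F$ of the sets $B_{A'}(2)a_i$, over integers $|i|\le\Lambda$. Since $X\in\mathfrak g_0$, inequality (1) gives $\mathrm{Vol}\,F\le\Lambda^Ce^{-\sigma h}$. By Cauchy–Schwarz,
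$$p_A(t-1,e)=\big\|p_A(\tfrac{t-1}2,\cdot)\big\|_2^2\ge\frac1{4\,\mathrm{Vol}\,F}.$$
Now (2) gives the second bound in (11). ∎

### Consistency

Consistency will follow from equicontinuity of the densities. The next lemma is where perfectness or solvability is used.

**Lemma 8.** *Let $G$ be tame and either perfect or solvable. There is a nonempty open set $O\subset G^d$ of full tuples, on which the constants of Theorem 2 are uniform, with the following property. For each $\rho>0$, a fixed neighborhood of $e$ lies in $B_A(\rho)$ for every $A$ such that $B_A(1)$ contains a tuple from $O$.*

*Proof.* Exponentiate a small multiple of a basis of $\mathfrak g$, and let $O$ be a small neighborhood of the resulting tuple. For $(x_i)\in O$, the tuple is full, the vectors $Y_i=\log x_i$ form a basis, and the logarithms of the commutators $x_ix_jx_i^{-1}x_j^{-1}$ span $\mathfrak g'$. All three properties hold uniformly on $O$.

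Fix $\rho\le1$. It suffices to find a fixed neighborhood inside $B(C_0\rho)$, with $C_0$ independent of $\rho$. Constants denoted by $C$ may now depend on $\rho$.

**Perfect groups.** Take $E$ from Lemma 3. Each $Y$ with $|Y|\le1$ can be written as $Z+W$ with $Z\in CE$ and $W\in\mathfrak n$. By (6) and Lemma 3(a), the operators $\operatorname{ad}Y$ and $\operatorname{ad}Z$ map $E$ into $CE$. Hence so does $\operatorname{ad}W$.

Expand an iterated bracket of $d+1$ such vectors $Y$. The term containing only $W$'s vanishes because $\mathfrak n$ is nilpotent. By the Jacobi identity, every other term is a sum of products of these operators applied to some $Z$, so it lies in $CE$. Such brackets span the perfect algebra $\mathfrak g$. Thus $E$ contains a fixed ball, and $\exp E\subset B(C_0\rho)$.

**Solvable groups.** Here $\mathfrak n=\mathfrak g'$. Let $\delta=\rho/k$ for an integer $k$. Let $F\subset N$ be the set of endpoints of paths from $e$ with length at most $\delta$ and displacement zero. This set is compact. It is path-connected, as one sees by scaling the velocities.

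For $y\in F$ we have $y^k\in B(\rho)$. Also, $k\operatorname{ad}\log y$ is a fixed polynomial, without constant term, in the nilpotent operator $\operatorname{Ad}y^k-1$. So $\|\operatorname{ad}\log y\|_\rho\le C_0/k$. For a fixed large $k$, inequality (5) and Lemma 2 show that
$$E=\operatorname{hull}\big(\operatorname{Ad}(B(\rho))\log F\big)$$
satisfies $\mathcal B_\rho E\subset C_0E$, $[E,E]\subset E$ and $\exp E\subset B(C_0\rho)$.

Write $y\sim y'$ if $y^{-1}y'\in\exp(CE)$. The BCH series of $\mathfrak n$ is finite, and $\operatorname{Ad}(B(C))$ maps $E$ into a bounded multiple of $E$. So boundedly many such relations between elements of $B(C)$ can be chained and multiplied.

Let $h:\mathfrak a\to\mathfrak g$ be the linear section that is $A$-orthogonal to $\mathfrak n$, and put $\gamma(v)=\exp h(v)$. We claim that a path from $e$ with length at most $4$, endpoint $y$ and displacement $v$ satisfies
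$$y\sim\gamma(v).\tag{15}$$
For length at most $\delta/2$, this holds because $\gamma(v)^{-1}y\in F$. In particular,
$$\gamma(v)\gamma(w)\sim\gamma(v+w)\sim\gamma(w)\gamma(v)\qquad\text{if }|h(v)|_A+|h(w)|_A\le\delta/2.$$
In general, cut the path into $M=\lceil16/\delta\rceil$ equal pieces with displacements $v_j$. Then
$$y\sim\prod_j\gamma(v_j/M)^M\sim\Big(\prod_j\gamma(v_j/M)\Big)^M\sim\gamma(v/M)^M=\gamma(v).$$

Applying (15) to the commutators of the $x_i$ shows that $E$ contains a fixed ball of $\mathfrak n$. To treat the remaining directions we use two facts. For $|Y|\le C$ and $W\in\eta E$ with $\eta\le C$,
$$e^{-Y}e^{Y+W}\in\exp(C\eta E),\qquad\log(x_ie^W)-Y_i\in CE.\tag{16}$$
For the first, $e^{-tY}e^{t(Y+W)}$ has right-trivialized velocity $e^{-t\operatorname{ad}Y}W$. This lies in $C\eta E$ by (6), and we integrate in the nilpotent group $N$. For the second, the derivative of $\log(x_ie^{tW})$ is $\psi(\operatorname{Ad}(x_ie^{tW}))W$, where $\psi(z)=z\log z/(z-1)$. On $\mathfrak n$, the operator inside $\psi$ is bounded in the norm of $E$ and has spectrum in $|z-1|<1/2$. Cramer's rule and Cauchy's formula then bound $\psi$ of it.

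Let $v_i$ be the displacement of a shortest path to $x_i$. By (15) and (16), $Z_i=\log\gamma(v_i)$ satisfies $Z_i-Y_i\in CE$. If $G/G'$ is a vector group, then $Z_i=h(\bar Y_i)$, and linearity gives
$$Y-h(\bar Y)\in C|Y|E\qquad(Y\in\mathfrak g).\tag{17}$$

Suppose instead that $G/G'=\mathbb R/\mathbb Z$. Choose $i$ so that $\theta=\bar Y_i$ is bounded away from zero on $O$. Then $v=v_i\in\theta+\mathbb Z$, so $|v|\ge|\theta|$. The vector $W=\log\gamma(1)\in\mathfrak n$ commutes with $h(1)$, and therefore
$$Z_i=h(\theta)+(v-\theta)W,\qquad\exp(Z_i/\theta)=\exp(vW/\theta).$$
By (16), $\exp(Z_i/\theta)\sim\exp(Y_i/\theta)$. The latter point lies in a fixed compact subset of $N$, hence in $\exp(CE)$. Thus $vW/\theta\in CE$, which gives $Y_i-h(\theta)\in CE$. Since $E$ contains a fixed ball of $\mathfrak n$, (17) holds in this case too.

Finally, for sufficiently small $|Y|$, the estimates (7), (16) and (17) give $e^Y\in\gamma(\bar Y)\exp E\subset B(C_0\rho)$. ∎

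We use Wald's compactness argument [18] in the following form. Let $\mathcal P$ be a uniformly bounded family of continuous sub-probability densities that is compact for locally uniform convergence. Then almost surely
$$\limsup_n\ \sup_{p\in\mathcal P}\frac1n\sum_{i\le n}\log p(x_i)\le\max_{p\in\mathcal P}\mathbb E\log p(x_1).\tag{18}$$
On a tame group, $I_0=\mathbb E\log p_{A_0}(x_1)$ is finite by (1) and Theorem 2. By Jensen's inequality, $\mathbb E\log p(x_1)<I_0$ unless $p=p_{A_0}$.

**Lemma 9.** *Part 3 of Theorem 1 holds.*

*Proof.* Divide the sample into blocks of length $d$. There is $\theta>0$ such that, almost surely for large $n$, at least $\theta n$ blocks belong to $O$. Given $A$, let $r\ge1$ be the least number such that $B_A(r)$ contains one of these blocks. Theorem 2 gives
$$\frac1n\log L_n(A)\le\log C+\nu\log r-\frac\theta4(r^2-1).$$
On the other hand, $n^{-1}\log L_n(A_0)\to I_0$. Hence there is a deterministic $R$ such that, for large $n$, every $A$ with $L_n(A)\ge L_n(A_0)$ belongs to
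$$\mathcal M=\{A:B_A(R)\text{ contains a tuple from }O\}.$$

On $\mathcal M$, Theorem 2 bounds the densities uniformly. The semigroup property, (9) and the spectral theorem give
$$|p_A(xy)-p_A(x)|\le\ell_A(y)\,\|p_A(\tfrac12,\cdot)\|_2\,\|\nabla p_A(\tfrac12,\cdot)\|_2\le2p_A(\tfrac12,e)\,\ell_A(y).$$
By Lemma 8, applied to $A/R^2$, the family $\{p_A:A\in\mathcal M\}$ is equicontinuous. Its closure is therefore compact.

Apply (18) to this closure with a neighborhood of $p_{A_0}$ removed. Almost surely, every sequence with $L_n(A_n)\ge L_n(A_0)$ satisfies $p_{A_n}\to p_{A_0}$ locally uniformly. By Scheffé's lemma, the convergence also holds in $L^1$.

It remains to deduce that $A_n\to A_0$. The operators $e^{\Delta_{A_n}/2}$ converge in norm on $L^2(G)$. So do the resolvents $(1-\Delta_{A_n})^{-1}$, since $z\mapsto(1-2\log z)^{-1}$ extends continuously to $[0,1]$. For $f\in C_c^\infty(G)$, put $f_n=(1-\Delta_{A_n})^{-1}(1-\Delta_{A_0})f$. Then
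$$f_n\to f,\qquad\Delta_{A_n}f_n\to\Delta_{A_0}f\qquad\text{in }L^2.$$

The operator $\Delta_A$ depends linearly and injectively on $A^{-1}$. Suppose $|A_n^{-1}|\to\infty$ along a subsequence. Dividing by this norm and passing to a distributional limit gives a nonzero differential operator that annihilates every $f$, which is impossible. So $A_n^{-1}$ is bounded, and the same passage to the limit shows that its only limit point is $A_0^{-1}$.

Thus the sets $\{L_n\ge L_n(A_0)\}$ eventually lie in any given compact neighborhood of $A_0$. By continuity, the supremum is attained there. ∎

**Lemma 10.** *Part 4 of Theorem 1 holds.*

*Proof.* Since $G$ is not solvable, $G'$ contains a nontrivial compact Levi subgroup, and hence a circle $\zeta(\mathbb T)$. Since $G$ is not perfect, it has a nontrivial character $\chi$, and $\chi\circ\zeta=0$. Fix an $\operatorname{Ad}\zeta(\mathbb T)$-invariant metric $A$.

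We have $p_A^*\ge p_A$. If equality held everywhere, $e^{\Delta_A/2}$ would annihilate every function $f(\cdot\,\zeta(s))-f$. This contradicts its injectivity on $L^2$. Therefore
$$\beta=\int p_{A_0}\log\frac{p_A^*}{p_{A_0}}\,d\mathrm{Vol}$$
is positive at $A_0=A$. By (1), Theorem 2 and dominated convergence, it is positive for all nearby $A_0$.

For such $A_0$, inequality (10) gives $\liminf n^{-1}\log\sup L_n\ge I_0+\beta$ almost surely. By (18), the corresponding upper limit over any compact set of metrics is at most $I_0$. Exhausting the metrics by countably many compact sets completes the proof. ∎

## 4 Metric Estimation on SO(3) and Other Matrix Groups

**Rotations.** By Burnside's theorem, a sample in $\mathrm{SO}(3)$ is full exactly when its rotations have no common invariant line. The exact likelihood of the experiment in [1] is therefore almost surely bounded from two observations on, and its global maximizer is strongly consistent. Every real semisimple Lie algebra has two generators [19]. So the same holds for every compact semisimple group, whatever its dimension.

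On these groups the estimator is also asymptotically efficient. The density is positive and smooth in $(A,x)$. In a unitary representation, its Fourier transform is the exponential of the Hermitian matrix representing $\frac12\Delta_A$. The exponential has injective differential at Hermitian matrices, so the Fisher information is positive definite. Given consistency, the classical theorem [20, Theorem 5.39] shows that $\sqrt n(\hat A_n-A_0)$ is asymptotically normal, with the inverse Fisher information as covariance.

**Other Groups.** Theorem 1 gives the following table.

| Group | Threshold | Consistent for every true metric |
|---|---|---|
| Simply connected nilpotent, including $\mathbb R^d$ | $\dim\mathfrak g/\mathfrak g'$ | yes |
| Compact semisimple | $2$ | yes |
| $\mathrm{SE}(k)$, $k\ge2$ | $2$ | yes |
| $\mathrm U(k)$, $k\ge2$ | $2$ | no |
| $\mathrm{SO}(3)\times\mathbb R^3$ | $3$ | no |
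| $\mathbb T^k$, $k\ge2$ | $\infty$ | no |
| $\mathrm{SL}(k,\mathbb R)$ and $\mathrm{GL}^+(k)$, $k\ge2$ | $\infty$ | no |

To see that $m(\mathfrak{se}(k))=2$ for $k\ge3$, lift two generators of $\mathfrak{so}(k)$. The lifts generate either $\mathfrak{se}(k)$ or the stabilizer of a point, and generic lifts have no common zero. For $k=2$, a rotation and a translation suffice.

**Positive Definite Matrices.** The space $\mathrm{GL}^+(k)/\mathrm{SO}(k)$ is considered in [2] for $k=3$. The likelihood of the projected Brownian motion is unbounded for every sample containing a non-scalar matrix.

Indeed, write that observation as $\exp(X)\mathrm{SO}(k)$ with $X$ symmetric, and take the metric of Lemma 7. In an eigenbasis of $X$, the generator $E_{ij}-E_{ji}$ has $A$-length at most $C\Lambda^{3/4}e^{|X_{ii}-X_{jj}|\Lambda}$. So $\mathrm{SO}(k)\cap B_A(1)$ has measure at least $\Lambda^{-C}e^{-\sigma\Lambda/2}$ in $\mathrm{SO}(k)$. Integrating (11) over the fibers gives density at least $e^{\sigma\Lambda/2-C\Lambda^{3/4}}$ at this observation and at least $e^{-C\Lambda^{3/4}}$ at the others.

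**Scope.** These results concern global maximization of the exact likelihood. They do not address local maxima or the Monte Carlo error of bridge sampling. The threshold refers to boundedness, and attainment of the supremum is proved only for large samples. Non-unimodular groups and groups without a faithful matrix representation are not treated.
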